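\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\loss}{\mathcal L}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\mc}{mc}

\begin{document}

\title[Calibration at fixed depth]{Calibration of neural networks of fixed depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when minimizing the squared loss over ReLU networks of a given size forces multicalibration up to an error $\gamma$. For any fixed number $L\geq 2$ of hidden layers, this happens at some size below a tower of exponentials of height $O(\gamma^{-2})$, whatever the distribution and the dimension. A tower of height $\Omega(\gamma^{-2})$ is \emph{necessary}, already for ordinary calibration, and with one hidden layer there is no bound at all. For unrestricted depth, we show that the known bound on the number of exceptional sizes is sharp.
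\end{abstract}

\maketitle

Calibration is an old requirement on probabilistic forecasts, see \cite{dawid}, and multicalibration \cite{hkrr} imposes it on all groups that an auditor of bounded complexity can single out. Trained networks often come close to meeting it without being asked to \cite{hdns}. An explanation was given by B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{bghkn}, see also \cite{bghn}: for all but $O(k/\gamma^2)$ \emph{unlucky} sizes, a network of least squared loss is $\gamma$-multicalibrated against auditors with $k$ neurons. This leaves two questions open. Their evidence that the count is sharp comes from juntas, so it is not clear that networks ever have that many unlucky sizes. More seriously, their proof places the auditor on top of the predictor and hence needs unbounded depth. It does not apply to the common situation in which the depth is fixed and the width grows. We answer both questions. Our starting point is Thom's regularity lemma for neural networks \cite{thom}, which climbs a hierarchy of architectures until the approximation error stops falling. It turns out that such a hierarchy exists inside a single depth, and that a distribution can force us to climb a constant fraction of it.

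\vspace{0.2cm}

Write $t_+=\max(t,0)$ and let
$$\beta(t)=(t+1)_+-(t-1)_+-1$$
be the retraction of $\mathbb R$ onto $[-1,1]$. A \emph{network} on $\mathbb R^d$ consists of neurons arranged in hidden layers. A neuron computes $p_+$, where its \emph{argument} $p$ is an affine function of the input and of the neurons in earlier layers. The output is $\beta\circ g$, where $g$ is an affine function of the input and all neurons. Weights are arbitrary real numbers. For $L\in\{1,2,\dots,\infty\}$, we denote by $F(n,L)$ the set of outputs of networks with at most $n$ neurons in at most $L$ hidden layers.

Let $(x,y)$ be a random element of $\mathbb R^d\times\{-1,1\}$. We put
$$\loss(f)=\E(y-f(x))^2,\qquad \opt(n,L)=\inf_{f\in F(n,L)}\loss(f)\in[0,1],$$
and, following \cite{bghkn},
$$\mc_k(f)=\sup_\varphi\big|\E\,(y-f(x))\,\varphi(x,f(x))\big|,$$
where the auditor $\varphi$ ranges over $F(k,\infty)$ on $\mathbb R^{d+1}$. Fix $L$, $k$ and $\gamma>0$. We call $f\in F(n,L)$ \emph{near-optimal} for the size $n$ if $\loss(f)\leq\opt(n,L)+\gamma^2/2$. The size $n$ is \emph{lucky} if every near-optimal $f$ satisfies $\mc_k(f)\leq\gamma$, and \emph{unlucky} otherwise. It is \emph{bad} if no near-optimal $f$ does. Our lower bounds produce bad sizes, so they cannot be avoided by a careful choice of minimizer.

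The first lemma is the correction step common to \cite{bghkn,thom,ttv}.

\begin{lemma}\label{patch}
If $f\in F(n,\infty)$ and $\mc_k(f)>\gamma$, then $\opt(n+k+4,\infty)<\loss(f)-\gamma^2$.
\end{lemma}

\begin{proof}
Choose $\varphi$ with $\E(y-f)\varphi(x,f)>\gamma$. Then $\E(y-f-\gamma\varphi(x,f))^2<\loss(f)-\gamma^2$, and applying $\beta$ to $f+\gamma\varphi(x,f)$ does not increase the loss. The two inner copies of $\beta$ cost four neurons.
\end{proof}

For $L=\infty$, each residue class modulo $k+4$ therefore contains fewer than $2/\gamma^2$ unlucky sizes. This is the theorem of \cite{bghkn}. At fixed depth, we have to remove the layers that Lemma \ref{patch} creates. A \emph{cell} of a network is the set of inputs at which a prescribed set of neurons is positive and all others vanish. It is a classical observation that two hidden layers can treat polyhedral cells one at a time, compare \cite{sontag}. We need it in the following form.

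\begin{lemma}\label{flat}
Let $2\leq L<\infty$. Consider a network with $n$ neurons and any depth, and a second one with $n'$ neurons in $L-1$ layers. Suppose that on each cell of the first network, $g$ is a signed sum of at most $Q$ terms $p_+$, with each $p$ affine in the input and the neurons of the second network. Then
$$\opt\big(n'+(n+Q)2^n,L\big)\leq\loss(\beta\circ g).$$
In particular, $\opt((n+2)2^n,2)\leq\opt(n,\infty)$.
\end{lemma}

\begin{proof}
For $\tau\in\{0,1\}^n$, let $a_{\tau,j}$ be the affine function of $x$ obtained from the argument of the $j$-th neuron of the first network by replacing every earlier neuron $i$ by $\tau_i$ times its argument. The cell of $\tau$ is given by $a_{\tau,j}>0$ for $\tau_j=1$ and $a_{\tau,j}\leq0$ for $\tau_j=0$. Using $n$ neurons in the first layer, form
$$\pi_\tau=\sum_{\tau_j=1}(1-Ka_{\tau,j})_++\sum_{\tau_j=0}(a_{\tau,j})_+ .$$
Fix $x$ and let $K\to\infty$. If $x$ lies in the cell, then $\pi_\tau(x)$ is eventually zero. Otherwise it stays bounded away from zero. Replace each term $p_+$ belonging to this cell by the neuron $(p-K\pi_\tau)_+$ in layer $L$, and sum over all cells. At every point the sum is eventually equal to $g$, and dominated convergence gives the first claim. For the second, take $n'=0$ and write each affine piece as $p_+-(-p)_+$.
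\end{proof}

Next we describe how to hide a bit so well that a network of finite depth $L$ can read it only in its last layer. A tree of \emph{height} $h$ and \emph{arity} $\nu$ is a root to which, for every $0\leq h'<h$, exactly $\nu$ trees of height $h'$ and arity $\nu$ are attached. It has $(\nu+1)^h$ vertices. The height of a vertex is the height of its subtree. Let $\eta\in(0,1)$ and $\Lambda>0$. A \emph{gadget} is a tree of height $L-1$ with independent random variables $u_v$ at its vertices, distributed as follows. At height $h<L-1$, the variable is uniform on $[-\eta^h,\eta^h]$. At the root it is $br$, where $b$ is a uniform sign, called the \emph{bit} of the gadget, and $\log(\eta^{L-1}/r)$ is independent of $b$ and uniform on $[0,\Lambda]$. The gadget contributes the input coordinates
$$x_v=u_v+\sum_{v'\text{ child of }v}(u_{v'})_+ .$$
These equations can be solved from the leaves upwards, with one neuron $(u_v)_+$ in layer $h+1$ for each vertex of height $h$. Since $r$ is bounded below, the bit equals $\beta(Ku_{\rm root})$ for large $K$, which takes two neurons in layer $L$.

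The next lemma says that a network of size much less than $2^\nu$ can essentially only add such bits.

\begin{lemma}\label{rigid}
Fix finitely many trees of height $L-1$, an integer $N^*$ and $\delta\in(0,1)$. There are $\eta$ and $\Lambda$ with the following property. Let the input consist of independent gadgets on these trees, and possibly of further coordinates independent of them. Declare some of the gadgets hard, all of arity at least $\nu$. Let $f\in F(N,L)$ with $N\leq N^*$, and assume that $L=1$ or $N2^{-\nu}\leq\delta/4$. Condition on all variables except the hard bits, so that $f$ becomes a function on a discrete cube. Then, with probability at least $1-\delta$, one of the following holds:
\begin{enumerate}
\item[(a)] there is an affine function $A$ of the hard bits with $|f-\beta\circ A|\leq\delta$ on the cube;
\item[(b)] $|f|=1$ on at least a quarter of the cube.
\end{enumerate}
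\end{lemma}

The lemma contains a separation of consecutive depths, a subject with its own literature \cite{es,tel}. To our recollection, Safran announced an exponential $L^2$-separation of all consecutive depths in 2026, and we claim no novelty for a separation as such. What we need is a description of the smaller networks that is precise enough to locate their loss minimizers.

\begin{proof}
Fix all inputs outside the hard gadgets. Let $D$ be the total number of vertices, and choose $\eta$ with $8DN^*\eta\leq\delta/4$. We reveal the variables of the hard gadgets in order of height. Let $Q_h$ be the box in which the variables of height less than $h$ have their revealed values and all others range over $[-\eta^h,\eta^h]$. Let $\mathcal E_h$ be the event that no argument in the first $h$ layers takes both positive and negative values on $Q_h$. The boxes decrease, and $\mathcal E_0$ always holds.

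Let $h\leq L-2$ and assume $\mathcal E_h$. On $Q_h$, the argument of a neuron in layer $h+1$ has the form $p=a+\sum_v a_vx_v$, with coefficients determined by the variables of height less than $h$. Let $\alpha=|a_v|$ be maximal among the vertices $v$ of height greater than $h$. Every variable occurs only in its own coordinate and in that of its parent. Hence, on $Q_{h+1}$, the function $p$ differs by at most $2D\alpha\eta^{h+1}$ from its value $p_0$ at the centre. A change of sign therefore requires $\alpha>0$ and $|p_0|\leq2D\alpha\eta^{h+1}$.

The maximizing vertex $v$ has at least $\nu$ children $v'$ of height $h$, and each enters $p_0$ through the summand $a_{v'}u_{v'}+a_v(u_{v'})_+$. One of the two slopes of this summand has modulus at least $\alpha/2$. With probability at least $1-2^{-\nu}$, some $u_{v'}$ has the sign that selects such a slope. Given all signs and all other variables, $|u_{v'}|$ is uniform on $[0,\eta^h]$. So $p$ changes sign on $Q_{h+1}$ with probability at most $2^{-\nu}+8D\eta$. Summing over the neurons, we see that $\mathcal E_{L-1}$ has probability at least $1-\delta/2$.

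Assume $\mathcal E_{L-1}$. Then $f=\beta\circ G$, where $G$ is an affine function of the root variables $b_1r_1,\dots,b_Jr_J$ plus a linear combination of at most $N$ terms
$$(a_0+a_1b_1r_1+\dots+a_Jb_Jr_J)_+ .$$
Put $r_0=1$ and $H=2J^2/\delta$. Call a list $(a_0,\dots,a_J)$ \emph{separated} if any two of the non-zero numbers $|a_j|r_j$ differ by a factor greater than $H$. A fixed list fails to be separated with probability at most $(J+1)^2\log H/\Lambda$.

If the list of a neuron is separated, then its largest term decides the sign of the argument. The neuron is thus its argument times $0$, $1$ or $(1\pm b_j)/2$. If this holds for all neurons, then $G$ is a multilinear polynomial of degree at most two in $b$. The coefficient of $b_jb_l$ has the form $Br_j+B'r_l$, where $B$ and $B'$ depend on $r$ only through the positions of the largest terms. There are at most $J^2(J+1)^N$ possibilities for $(j,l,B,B')$. To each of them associate the list with $a_0=1$, $a_j=B$, $a_l=B'$ and zeros elsewhere. For $\Lambda$ large in terms of $D$, $N^*$ and $\delta$, all these lists and those of the neurons are separated with probability at least $1-\delta/2$.

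In that case, each quadratic coefficient has modulus less than $2/H=\delta/J^2$ or at least $H-1\geq1$. If all are of the first kind, we get (a). If the coefficient of $b_jb_l$ is of the second kind, then $|G|\geq1$ at some vertex of every square in the directions $j,l$, and we get (b).
\end{proof}

We write $T_0(n)=n$ and $T_{h+1}(n)=2^{T_h(n)}$. The lower bounds at fixed depth use a single test, which looks only at the prediction:
$$w(t)=-\sin\frac{\pi t}{2\theta},\qquad\theta=1000\gamma .$$
We call $f$ \emph{miscalibrated} if $\E(y-f)w(f)\geq100\gamma$. Such an $f$ has expected calibration error $\E|\E[y\mid f]-f|\geq100\gamma$. It also has $\mc_k(f)>\gamma$ for every $k\geq\gamma^{-2}$, because linear interpolation with $k$ neurons approximates $w$ on $[-1,1]$ to within $\gamma$. We can now state the main result.

\begin{theorem}\label{main}
There is an absolute constant $c>0$, and for each $2\leq L<\infty$ a constant $C$, such that the following holds.
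\begin{enumerate}
\item Let $2\leq L<\infty$, $\gamma>0$ and $n\geq\max(k,5)$. For every distribution in every dimension, there is a lucky size between $n$ and $T_{\lfloor4/\gamma^2\rfloor}(n)$.
\item Let $2\leq L<\infty$, $0<\gamma\leq c$ and $n\geq(\log(1/\gamma))^C$. There is a distribution such that, for every size between $n$ and $T_{\lfloor c/\gamma^2\rfloor}(n)$, every near-optimal network is miscalibrated.
\item Let $L=1$, $0<\gamma\leq c$ and $N^*\in\mathbb N$. There is a distribution with $d=3$ such that, for every size between $6$ and $N^*$, every near-optimal network is miscalibrated.
\end{enumerate}
In particular, for $\gamma\leq c$ and $k\geq\gamma^{-2}$, the number of bad sizes at a fixed depth admits no bound in terms of $k$, $\gamma$ and $L$.
\end{theorem}

Part (1) is Thom's pigeonhole argument, with an exponential increase of the width in place of his additional layer. Hierarchies with a general growth function also appear in \cite{dt}. Part (2) is modelled on the tower-type lower bounds for Szemer\'edi's lemma by Gowers \cite{gowers} and by Fox and Lov\'asz \cite{fl}, from whom we take the idea of superimposing many small perturbations at exponentially separated scales.

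\begin{proof}
(1) Let $N\geq n$ be unlucky. We have $N+k+4\leq2N+4$ and $(2N+6)2^{2N+4}\leq2^{3N+3}\leq T_2(N)$. Hence Lemmas \ref{patch} and \ref{flat} give
$$\opt(T_2(N),L)\leq\opt(2N+4,\infty)<\opt(N,L)-\gamma^2/2 .$$
Since $\opt$ takes values in $[0,1]$, the sizes $T_{2i}(n)$ with $0\leq i\leq\lfloor2/\gamma^2\rfloor$ cannot all be unlucky.

\vspace{0.2cm}

(2) \emph{The distribution.} Put
$$\lambda=10^{-3},\quad R=10^6,\quad\delta=\gamma^2/16,\quad m=\lfloor\lambda^2/(8\theta^2)\rfloor,\quad M=Rm .$$
For $c$ small enough, we have $4\theta\leq\lambda$ and $m-2\geq c/\gamma^2$. There are $M$ stages. Stage $j$ consists of four gadgets of arity $\nu_j$, with bits $s_j,s_j',s_j'',\kappa_j$, where
$$\nu_1=\nu=\lfloor n^{1/(L+1)^R}\rfloor,\qquad\nu_{j+1}=\nu_j^{L+1}\ \ (j<R),\qquad\nu_{j+R}=2^{\nu_j}.$$
The first $i$ stages have $D_i=4\sum_{j\leq i}(\nu_j+1)^{L-1}$ vertices. Define
$$N_i=D_{i+R}+(D_i+R+7)2^{D_i+R},\qquad0\leq i\leq M-R .$$
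By taking $C$ large, we may assume that $\nu$ is large in terms of $L$ and that $2^\nu\geq\max(n,4/\delta)$. Induction then gives $\nu_{j+1}\geq\nu_j^{L+1}$ for all $j$. Hence $D_j\leq\nu_j^L/4$, so that $N_0\leq\nu_R^{L+1}$ and $N_i\leq2^{\nu_i^L}$ for $i\geq1$. It follows that
\begin{equation}\label{sizes}
N_0\leq n,\qquad N_{M-R}\geq\nu_M\geq T_{m-2}(n),\qquad N_i2^{-\nu_{i+1}}\leq2^{-\nu}\leq\delta/4\quad(i\geq1).
\end{equation}
Choose $\eta$ and $\Lambda$ by Lemma \ref{rigid} with $N^*=N_{M-R}$. The input consists of all the gadgets and one more independent coordinate $\rho$, uniform on $\{1,\dots,R\}$.

Write $\xi_j=s_j+s_j'+s_j''$ and $\chi_j=s_js_j's_j''$. Checking the four values of $\xi_j$ shows that
\begin{equation}\label{lattice}
\xi_j+\chi_j\in\{-4,0,4\},\qquad-\sin(\pi\xi_j/2)=\chi_j .
\end{equation}
Set $\kappa_j=1$ for $j\leq0$. Define a stopped random walk by $Y_0=0$ and
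$$Y_j=Y_{j-1}+\Delta_j,\qquad\Delta_j=\theta\,\alpha_j\,\kappa_{j-R}\,(\xi_j+\chi_j),$$
where $\alpha_j$ is the indicator of the event that $j\equiv\rho\pmod R$ and $|Y_{j-1}|<\lambda$. This is a martingale with values in $4\theta\mathbb Z\cap[-2\lambda,2\lambda]$. As $\E\alpha_j\leq1/R$, we have $\E Y_j^2\leq4\theta^2m\leq\lambda^2/2$, so that $|Y_j|<\lambda$ with probability at least $1/2$. We draw the label with $\E[y\mid x]=Y:=Y_M$.

\vspace{0.2cm}

\emph{The competitors.} For $0\leq i\leq M-R$, let $P_i$ be the orthogonal projection of $Y$ onto the functions that are affine in the bits of the stages $j>i$ when all other variables are fixed. These spaces increase with $i$. Observe that $\alpha_j$ is determined by $\rho$ and the bits of the stages up to $j-R$, and does not depend on $\kappa_{j-R}$. Thus, for $j>i+R$,
\begin{equation}\label{odd}
\Delta_j\text{ is odd in }\kappa_{j-R}\text{ and odd in the triple }(s_j,s_j',s_j''),
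\end{equation}
and its projection vanishes. For $i<j\leq i+R$, the factor $\alpha_j\kappa_{j-R}$ is among the fixed quantities. Therefore
$$P_i=Y_i+\theta\sum_{j=i+1}^{i+R}\alpha_j\kappa_{j-R}\xi_j,\qquad
Y-P_i=\theta\sum_{j=i+1}^{i+R}\alpha_j\kappa_{j-R}\chi_j+\sum_{j>i+R}\Delta_j .$$
Exactly one of $\alpha_{i+1},\dots,\alpha_{i+R}$ is non-zero if $|Y_i|<\lambda$, and none is otherwise. In particular $|P_i|\leq2\lambda$. If $\alpha_j$ is the non-zero one, then $w(P_i)=\kappa_{j-R}\chi_j$ by \eqref{lattice}. The increments with $j>i+R$ are orthogonal to $w(P_i)$, whence
\begin{equation}\label{ideal}
\E(Y-P_i)w(P_i)=\theta\,\mathbb P(|Y_i|<\lambda)\geq500\gamma .
\end{equation}
For $i\geq1$ we have $P_i-P_{i-1}=\theta\alpha_i\kappa_{i-R}\chi_i+\theta\alpha_{i+R}\kappa_i\xi_{i+R}$, and so
\begin{equation}\label{step}
\loss(P_{i-1})-\loss(P_i)=\E(P_i-P_{i-1})^2\leq4\theta^2/R=4\gamma^2 .
\end{equation}

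Consider the network formed by the $D_i$ neurons $(u_v)_+$ of the first $i$ stages and by $(\rho-1)_+,\dots,(\rho-R)_+$. On each of its cells, $P_i$ is a constant plus a constant multiple of one $\xi_j$ with $j\leq i+R$. On the support of $x$, this is a signed sum of at most seven terms $p_+$, each $p$ being affine in a root variable. These root variables are computed by at most $D_{i+R}$ neurons in $L-1$ layers. Lemma \ref{flat} yields
\begin{equation}\label{compete}
\opt(N_i,L)\leq\loss(P_i).
\end{equation}

\vspace{0.2cm}

\emph{The minimizers.} Let $f$ be near-optimal for a size $N$ in the stated range. By \eqref{sizes}, there is $1\leq i\leq M-R$ with $N_{i-1}\leq N\leq N_i$, and Lemma \ref{rigid} applies with the gadgets of the stages $j>i$ declared hard. Write $P=P_i$. We modify $f$ cube by cube. Put $\tilde f=\beta\circ A$ if (a) holds, and $\tilde f=f$ if only (b) holds. If neither holds, put $\tilde f=A=P$ and count the cube under (a). Passing from $f$ to $\tilde f$ changes the loss by at most $8\delta=\gamma^2/2$. It changes $\E(Y-f)w(f)$ by at most $\delta(5+\pi/\theta)\leq\gamma$. By \eqref{step} and \eqref{compete},
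\begin{equation}\label{excess}
\loss(\tilde f)-\loss(P)\leq5\gamma^2 .
\end{equation}

Fix one cube, and take norms and inner products with respect to its uniform probability measure. In case (a), put $e=A-P$ and $\sigma=\min(\|e\|,1)$. In case (b), put $\sigma=1$. We claim that
\begin{align}
\|Y-\tilde f\|^2-\|Y-P\|^2&\geq\sigma^2/40,\label{growth}\\
\big|\langle Y-\tilde f,w(\tilde f)\rangle-\langle Y-P,w(P)\rangle\big|&\leq3\sigma+6\sigma^2/\theta .\label{stable}
\end{align}
Since $|P|\leq1/2$, in case (a) we have, pointwise,
$$\min(|e|,1/2)\leq|\tilde f-P|\leq|e|,\qquad|\tilde f-A|\leq(|e|-1/2)_+\leq e^2/2 .$$
The affine function $e$ has fourth moment at most $3\|e\|^4$. By the Paley--Zygmund inequality, $|e|\geq\|e\|/2$ on at least $3/16$ of the cube. Hence $\|\tilde f-P\|^2\geq3\sigma^2/64$, which also holds in case (b). The left side of \eqref{growth} is $\|\tilde f-P\|^2-2\langle Y-P,\tilde f-P\rangle$, and $|Y-P|\leq4\lambda$. If $\sigma=1$, the second term has modulus at most $16\lambda$. If $\sigma<1$, we use $\langle Y-P,e\rangle=0$ to replace $\tilde f-P$ in it by $\tilde f-A$, and its modulus is at most $4\lambda\sigma^2$. As $3/64-16\lambda>1/40$, this proves \eqref{growth}.

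Inequality \eqref{stable} is trivial for $\sigma=1$. For $\sigma<1$, the difference in question equals
$$\langle P-\tilde f,w(\tilde f)\rangle+\langle Y-P,w(\tilde f)-w(A)\rangle+\langle Y-P,w(A)-w(P)\rangle .$$
Since $|w'|\leq\pi/(2\theta)$, the first two terms have modulus at most $\sigma$ and $\sigma^2/\theta$. In the third, insert the formula for $Y-P$. The sum over $j\leq i+R$ is bounded by $\theta$ and contributes at most $2\sigma$. For $j>i+R$, we have $\langle\Delta_j,w(P)\rangle=0$. Let $U_j$ be the term of $A$ containing $\kappa_{j-R}$, and let $V_j$ be the sum of the terms containing $s_j,s_j',s_j''$. None of these bits occurs in $P$, so $\sum_{j>i+R}(\|U_j\|^2+\|V_j\|^2)\leq\sigma^2$. Averaging over the two sign changes in \eqref{odd} replaces $w(A)$ by a quarter of a mixed second difference, of modulus at most $|U_jV_j|\sup|w''|$. Hence
$$|\langle\Delta_j,w(A)\rangle|\leq4\theta\cdot\frac{\pi^2}{4\theta^2}\cdot\frac{\|U_j\|^2+\|V_j\|^2}{2}.$$
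These bounds add up to at most $5\sigma^2/\theta$, which proves \eqref{stable}.

Now average over the cubes. From \eqref{excess} and \eqref{growth} we get $\E\sigma^2\leq200\gamma^2$. Then \eqref{ideal} and \eqref{stable} give
$$\E(y-f)w(f)=\E(Y-f)w(f)\geq500\gamma-3\sqrt{200}\,\gamma-1200\gamma^2/\theta-\gamma\geq100\gamma .$$

\vspace{0.2cm}

(3) For $L=1$, a gadget is a single coordinate and Lemma \ref{rigid} applies to all sizes up to $N^*$. Take three gadgets, all hard, with bits $s,s',s''$. Put $P=\theta(s+s'+s'')$ and $\E[y\mid x]=Y=P+\theta ss's''$. Then $P$ is the affine projection of $Y$ and is computed by six neurons, so \eqref{excess} holds for every near-optimal $f$ in the stated range. Moreover, $\E(Y-P)w(P)=\theta$ by \eqref{lattice}. The argument following \eqref{excess} applies unchanged, with no later increments to consider.
\end{proof}

We return to unrestricted depth, where there are fewer than $2(k+4)/\gamma^2$ unlucky sizes. The following result shows that this is sharp up to a constant factor. It also shows that no threshold depending only on $k$ and $\gamma$ makes all larger sizes lucky.

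\begin{theorem}\label{free}
There is an absolute constant $c>0$ with the following property. For all $k\geq3$, $0<\gamma\leq c$ and $n\in\mathbb N$, there is a distribution with at least $ck/\gamma^2$ sizes that exceed $n$ and are bad for every $L\in\{1,2,\dots,\infty\}$.
\end{theorem}

The idea is to pose tasks on which every single neuron counts, so that a minimizer cannot spare $k$ of them for the auditor's task. The count of $0/1$ vectors in a subspace used below is Odlyzko's \cite{odl}.

\begin{proof}
Put $\omega=100\gamma$, $m=\lfloor1/(4\omega^2)\rfloor$ and $p=1/(2m)\geq2\omega^2$. Partition $\{1,\dots,D\}$ into a block $B_0$ of size $k$ and blocks $B_1,\dots,B_m$ of size $q>\max(n,k)$. Below, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly over networks, when first $q$ and then a parameter $K$ are taken large.

Choose the task $t=0$ with probability $1/2$, and each of $t=1,\dots,m$ with probability $p$. Given $t$, draw independently $z$ uniform on $[-1,1]$, $u_j$ uniform on $[-K,K]$ for $j\in B_t$, and $u_j$ uniform on $[-K,0]$ for $j\notin B_t$. The input is $(u,v_0,\dots,v_m)$, where $v_t=z+\sum_{j\in B_t}(u_j)_+$ and $v_s=0$ for $s\neq t$. The label has conditional mean $\omega z$ if $t=0$ and $z$ otherwise. The function
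$$g_s=v_s-\sum_{j\in B_s}(u_j)_+$$
equals $z$ on task $s$ and vanishes on the other tasks.

We show that the $m(k-2)$ sizes $N=iq+l$ with $1\leq i\leq m$ and $0\leq l\leq k-3$ are bad. Let $f$ be near-optimal for $N$. Comparison with $g_1+\dots+g_i\in F(N,1)$ gives
\begin{equation}\label{gain}
\E(2yf-f^2)\geq ip/3-\gamma^2/2 .
\end{equation}

Whatever its depth, $f$ depends on the input only through a space $V$ of linear forms with $\dim V\leq N+1$. Call a pair $(t,S)$ with $S\subseteq B_t$ \emph{visible} if some form in $V$ has coefficient $1$ at $v_t$, and has its vector of $u$-coefficients within Euclidean distance $K^{-1/2}$ of $-1_S$. Let $r_t$ be the dimension of the span of the vectors $1_S$ with $(t,S)$ visible. Linearly independent $0/1$ vectors remain independent under perturbations that are small in terms of $D$. So for large $K$,
$$r_0+\dots+r_m\leq N+1\leq iq+k-2 .$$
A subspace of dimension $r_t$ projects injectively onto some $r_t$ coordinates. Hence at most $2^{r_t}$ sets are visible for task $t$.

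Condition on the task $t$ and on $S=\{j:u_j>0\}$, which is a uniform subset of $B_t$ independent of $z$. A form with coefficients $a$ at $v_t$ and $b$ at $u$ then equals $az+\langle b+a1_S,u\rangle$. If $(t,S)$ is not visible, then $|a|\leq K^{1/2}\|b+a1_S\|$ throughout $V$. So there is a vector $e$ with $\|e\|\leq K^{1/2}$ such that $a=\langle b+a1_S,e\rangle$ throughout $V$, and $f$ is a function of $u+ze$ bounded by $1$. Now $u$ is uniform on a cube of side $K$, and the shift by $ze$ changes its law by at most $\sqrt{D/K}$ in total variation. Thus $\E[fz\mid t,S]=o(1)$.

It follows that the tasks $t\geq1$ contribute at most $(p/3)\Sigma+o(1)$ to the left side of \eqref{gain}, where $\Sigma=\sum_{t\geq1}2^{r_t-q}$. By convexity, under a bound on $\sum_{t\geq1}r_t$, the sum $\Sigma$ is largest when at most one $r_t$ lies strictly between $0$ and $q$. Hence $\Sigma\leq i+o(1)$, and if $r_0\geq k-1$, even $\Sigma\leq i-1/2+o(1)$. Task $0$ contributes at most $\omega^2/6\leq p/12$, so the latter case contradicts \eqref{gain}. Therefore at most a quarter of the sets are visible for task $0$.

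Put $X=\E[fz\mid t=0]$ and $Z=\E[f^2\mid t=0]^{1/2}$. The Cauchy--Schwarz inequality on the visible sets gives $X\leq Z/\sqrt{12}+o(1)$. Inequality \eqref{gain} and $\Sigma\leq i+o(1)$ give $\omega X-Z^2/2\geq-\gamma^2/2-o(1)$. Together they imply $Z^2\leq\omega Z/\sqrt3+2\gamma^2$, so that $Z\leq58\gamma$ and $X\leq17\gamma$. The auditor $\beta\circ g_0$ has $k$ neurons, and
$$\mc_k(f)\geq\E(y-f)g_0=\tfrac12(\omega/3-X)>8\gamma .\qedhere$$
\end{proof}

All statements above concern the population loss and unrestricted weights. The distributions in Theorem \ref{main} live on extremely fine scales, and the competitors have correspondingly large weights. This places them outside the setting of the barriers to depth separation in \cite{vs}. We make no claim about networks with bounded weights, or about the networks found by gradient descent.

\section*{Acknowledgments}
This note owes its method to \cite{thom} and its question to \cite{bghkn}.

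\end{document}
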